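# CAN FAILURES ALONE IDENTIFY THE SAFEST POLICY? NEGATIVE DEMONSTRATIONS WITH UNKNOWN BEHAVIOR AND UNKNOWN DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An action can be common in a failure log because it is dangerous or because it is popular. Existing identification theory separates the two by assuming that the law of all attempts is known. What can be learned when only failures are observed, and the dynamics, the behavior policies, and the number of attempts are all unknown? We answer this for every finite Markov decision process in which no state admits a perfectly safe policy. Call a state *contingent* if some random event can lead either to it or, along a disjoint route, to failure. With $S$ states and $A$ actions, the failures of $S(A-1)+2$ generic unknown stationary policies identify the safest action at every contingent state. At every other state, no number of such policies does. The count is sharp in the worst case and drops to $A$ or $A+1$ in well-connected environments. If every state lies on a cycle, one pooled log without source labels suffices. In the finite-horizon negative-rational model, failures alone can identify the reward, the dynamics, and the reference laws. When per-step failure probabilities are comparable, a polynomial-time procedure comes within a factor $1+\varepsilon$ of the minimum failure probability using $\widetilde O(SAH^2/(\rho^2\varepsilon^2))$ failures, for small $\varepsilon$ and near-uniform coverage. Here $H$ is the horizon and $\rho$ measures behavioral diversity. This rate does not depend on how rare failures are, and it is minimax optimal up to a logarithm.

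## 1 INTRODUCTION

Crash reports, incident tickets, and error traces describe episodes that went wrong. The episodes that went well are often never stored. Such a log has no denominator: it shows how often an action preceded a failure, but not how often the action was tried.

Anonymous (2027) formalize this obstacle. They model failures as an exponential tilt of a reference law and characterize what is identified when that law is known. They also show that an unrestricted, unknown reference can absorb any reward. Their route to control therefore needs the reference law and a separate transition log, and they leave joint estimation of a structured reference and the reward open. Both extra inputs describe the very episodes that a failure archive omits.

We ask: *which decisions are determined by failures when nothing else is observed?* Our starting point is that different operators use different policies but face the same random environment. Conditioning on failure distorts the environment's randomness, and it does so differently for each operator. A candidate explanation must undo all these distortions with one set of transition probabilities. This requirement is strong enough to recover the missing denominators up to a common factor.

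Our contributions are:

- We determine exactly which decisions failures can identify. The criterion is a disjoint-path condition on a graph visible in the logs (Theorems 1 and 2).
- We find the sharp number of sources in the worst case, in connected environments, and in finite-horizon environments (Theorem 3). For fully supported finite-horizon problems, this removes the known reference, the feature map, and the transition log from the negative-rational model (Corollary 1).
- We give a polynomial-time procedure that allows history-dependent behavior, and we prove matching upper and lower sample bounds (Theorems 4 and 5).

The claims have two levels. *Population identification* covers arbitrary transition graphs, including those where failure is possible at only one state. *Finite-sample recovery* assumes that per-step failure probabilities are within a constant factor of one another.

Section 2 discusses earlier work. Section 3 defines the model and states the impossibility result. Section 4 develops identification and recovery. All proofs are in Appendix A.

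## 2 RELATED WORK

**Negative and outcome-selected demonstrations.** The closest work is Anonymous (2027). Jang et al. (2023) and Hoang et al. (2025) learn avoidance from undesirable demonstrations. Russo (2026) shows that imitating successes is a conservative improvement step. Paster et al. (2022) show that conditioning on outcomes also selects for luck, and that bias is our source of information. Ren & Xie (2026) obtain sharp rates for outcome supervision when trajectories are recorded whatever their outcome.

**Identification from diverse behavior.** Several entropy-regularized experts can identify a reward (Cao et al., 2021; Rolland et al., 2022). Schur (2026) uses diverse demonstrators with shared dynamics to recover latent actions from unselected data. We share the use of a common mechanism across sources. Our sources need not be rational, and we never see their unselected trajectories.

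**Selection and case-only designs.** Shadow-variable methods recover inverse selection probabilities from linear moment equations (D'Haultfœuille, 2010; Li et al., 2021). They use the instrument's distribution before selection. Our estimator is of this type, but obtains the needed distribution from failures one step earlier. Epidemiologists compare cases with their own past (Maclure, 1991) or with known Mendelian randomness (Spielman et al., 1993). Here the randomness is unknown and the past is itself distorted by selection.

**Techniques.** Our dimension count follows Sontag (2002). Contingency is closely related to control dependence in program analysis (Ferrante et al., 1987). The planning analysis adapts the absorbing-state argument of Agarwal et al. (2020).

## 3 PROBLEM FORMULATION AND THE LIMIT OF FAILURE LOGS

**Decision model.** Let $\mathcal S$ contain $S$ states, each with $A\ge2$ actions, and write $x=(s,a)$ for a state–action pair. An *environment* $E=(d,G)$ draws the first state from $d$. After $x$, it moves to $y\in\mathcal S\cup\{\bot\}$ with probability $G(x,y)$, where $\bot$ is failure. With the remaining probability, the episode ends successfully and is not recorded. The *hazard* is $c(x)=G(x,\bot)$.

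A *record* $\tau=(x_1,\dots,x_T)$ is an episode that ends in $s_{T+1}=\bot$. Under a policy $\pi$, its probability is $\pi[\tau]E[\tau]$, where $\pi[\tau]$ is the product of the action probabilities and
$$E[\tau]=d(s_1)\prod_{t\le T}G(x_t,s_{t+1}).$$
The *risk* is $R(\pi)=\sum_\tau\pi[\tau]E[\tau]$. Let $V^\pi(s)$ be the failure probability from $s$. Let $V^*(s)$ and $Q^*(x)$ be the minimum failure probabilities from a state and from a pair. Throughout, every state is reachable and $V^*(s)>0$ for all $s$.

**Failure logs.** A *source* is an unknown stationary policy that gives every action positive probability. From sources $\pi^1,\dots,\pi^K$ we observe only the laws
$$q^j(\tau)=\pi^j[\tau]E[\tau]/R(\pi^j).\tag{1}$$
An *explanation* is an environment $E'$ on the same states and actions, together with policies that produce the same laws. The policies in an explanation may depend on the whole history. A statement holds for *generic* sources if it holds outside a Lebesgue-null set of $K$-tuples.

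**Definition 1** (Decision and environment identification). *The logs* identify the decision at $s$ *if all explanations have the same vector $Q^*(s,\cdot)$ up to a positive factor. They* identify the environment *if each explanation satisfies $E'[\tau]=\lambda E[\tau]$ for some $\lambda>0$ and all $\tau$.*

Identifying the environment determines every decision, every source policy, and the ratio of the risks of any two policies. The factor $\lambda$ is unavoidable, because halving every hazard leaves (1) unchanged.

### 3.1 What failures cannot identify

The *outcome sets* are $O(x)=\{y\in\mathcal S\cup\{\bot\}:G(x,y)>0\}$ and the initial set $O(\varnothing)=\operatorname{supp}d$. Draw an edge $s\to y$ whenever $y\in O(s,a)$ for some $a$. These objects can be read from the support of any one log.

**Definition 2** (Contingent state). *A state $s$ is* contingent *if two vertex-disjoint paths start in a common outcome set, one ending at $s$ and the other at $\bot$. A single vertex counts as a path.*

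Every state on a directed cycle is contingent (Lemma 3). A deterministic initial state that is never revisited is not. Neither is a bottleneck that every failure crosses exactly once.

**Theorem 1** (Non-contingent decisions are invisible). *Suppose $s$ is not contingent. For any number of sources and any $w\in(0,\infty)^A$, some explanation with stationary policies has $Q^*(s,\cdot)$ proportional to $w$. In particular, each action at $s$ is uniquely optimal in some explanation.*

## 4 IDENTIFICATION FROM DIVERSE FAILURES

Theorem 1 describes the only obstruction that additional sources cannot remove.

**A one-step example: is the common action the dangerous one?** An episode starts at random in $s$ or $t$, takes action $a$ or $b$, and ends. Three logs have frequencies
$$9:2:9:2,\qquad 8:4:9:2,\qquad 9:2:8:4$$
on $(s,a),(s,b),(t,a),(t,b)$. Let $u_1,\dots,u_4$ be the corresponding unknown values of $1/(d\cdot c)$. Weighting a log by $u$ gives its source's action probabilities, up to a constant. These have the same sum at $s$ as at $t$, so
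$$9u_1+2u_2=9u_3+2u_4,\quad 8u_1+4u_2=9u_3+2u_4,\quad 9u_1+2u_2=8u_3+4u_4.$$
Hence $u\propto(2,1,2,1)$. Action $a$ dominates every failure log, yet the logs prove that it is half as dangerous as $b$.

**Theorem 2** (Exact identification by failures alone). *Fix any environment and let $K\ge S(A-1)+2$. For generic sources:*

1. *the logs identify the decision at every contingent state, and each source's action probabilities there;*
2. *the logs identify the environment if and only if every state is contingent;*
3. *if every state lies on a directed cycle, then one pooled log identifies the environment. Here each episode uses source $j$ with unknown probability $\alpha_j>0$, and $j$ is not recorded.*

### 4.1 Source requirements and collection implications

**Theorem 3** (Sharp numbers of sources). *For the negative claims in parts 1 and 2, assume that every pair has a positive probability of immediate success.*

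1. *Fewer than $A$ sources never identify the environment. If the outcome sets form a connected hypergraph on $\mathcal S\cup\{\bot\}$, the logs identify the environment exactly when the vectors $\pi^j(\cdot\mid s)$ span $\mathbb R^A$ at every state.*
2. *Suppose the states form layers of width $W\ge2$. Let $O(\varnothing)$ be the first layer, and let $O(x)$ be the next layer, or $\{\bot\}$ after the last. Generic sources identify the environment if*
$$K\ge A+\frac{A-1}{W-1}.\tag{2}$$
*If (2) fails, no $K$ sources do.*
3. *For all $S,A\ge2$, there is an environment with only contingent states and a nonempty open set of $(S(A-1)+1)$-tuples of sources whose logs admit an explanation with a different optimal action at every state.*

Part 1 applies whenever every pair has positive hazard and every state has an incoming edge. In part 2, failure is decided only at the end. There, $A+1$ sources suffice once $W\ge A$, whatever the horizon.

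**Corollary 1** (Negative-rational data without a reference). *Consider an MDP with $W\ge2$ states, positive initial law $d_0$, positive kernel $P$, and arbitrary reward $r$. Fix $H\ge2$ and a known $\gamma\in(0,1]$. Suppose we observe only the laws*
$$q^j(\tau)\propto q_0^j(\tau)\exp\Big\{-\beta\sum_{t<H}\gamma^tr(x_t)\Big\},\qquad \tau=(x_0,\dots,x_{H-1},s_H),$$
*where $\beta>0$ and $q_0^j$ is the trajectory law of an unknown time-dependent Markov policy. Under (2), for generic policies, these laws determine $d_0$, $P$, every $q_0^j$, and $\beta r$ up to an additive constant. They therefore determine the return-maximizing policies.*

This is consistent with the confounding result of Anonymous (2027, Proposition 1). Their construction allows any trajectory law as a reference. We require the references to arise from policies in one common, unknown MDP.

### 4.2 From failure records to a policy

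Now suppose that all hazards are positive. We observe one log with law $q$. Behavior may depend arbitrarily on the history and on a source label drawn independently before the episode.

A *tag* $z_t\in\mathbb R^m$, with $\|z_t\|^2\le m$, is a known function of the data recorded up to $x_t$. It may encode the source label, if one is recorded, or a summary of earlier actions. Under $q$, define
$$p(x)=q(x_T=x),\qquad p(s)=\sum_ap(s,a),\qquad \bar z(x)=\mathbb E[z_T\mid x_T=x].$$
Let $\zeta=z_{T-1}-\bar z(x_{T-1})$. When $T=1$, set $\zeta=0$ and treat events about step $T-1$ as false. With $e_a$ the coordinate vector of action $a$, put
$$B_s=\mathbb E\big[\zeta\,e_{a_T}^\top\mathbf 1\{s_T=s\}\big].$$

Let $\mu(z,x)$ be the expected number of steps with tag $z$ and pair $x$ in an episode *before selection*. Let $Z$ be the probability of failure. Neither is observed, but
$$q(z_T=z,x_T=x)=\frac{\mu(z,x)c(x)}Z,\qquad
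\mathbb E\,\frac{\mathbf 1\{z_{T-1}=z,\,x_{T-1}=x,\,s_T=s\}}{c(x_T)}=\frac{\mu(z,x)G(x,s)}Z.\tag{3}$$
In the second identity the hazard cancels, and the unknown probabilities of the last action sum to one.

Let $f(s)$ be the harmonic mean of $c(s,\cdot)$. Define
$$u(x)=\frac{f(s)}{c(x)},\qquad \tilde c(x)=\frac1{u(x)},\qquad \tilde G(x,s')=G(x,s')\frac{f(s')}{f(s)}.$$
Then (3) gives
$$B_s\,u(s,\cdot)=0,\qquad \tilde G(x,s')=\frac{\mathbb E[\mathbf 1\{x_{T-1}=x,s_T=s'\}\,u(x_T)]}{p(x)u(x)}.\tag{4}$$
The model with costs $\tilde c$ and kernel $\tilde G$ has values $V^\pi/f$, so it has the same optimal policies as $E$.

The procedure uses three independent batches of $n$ records.

1. From the first batch, compute the number $n(x)$ of records ending in $x$ and their mean final tag $\hat z(x)$.
2. From the second, form the empirical matrix $\hat B_s$, using $\hat z$ for $\bar z$. Let $\hat u(s,\cdot)$ minimize $\|\hat B_sv\|$ subject to $\sum_av_a=A$.
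3. From the third, set $\hat c=1/\hat u$ and
$$\hat G(x,s')=\frac{\sum_i\mathbf 1\{x^i_{T-1}=x,s^i_T=s'\}\,\hat u(x^i_T)}{n(x)\hat u(x)}.$$
Let $\hat V$ maximize $\sum_sV(s)$ subject to $V(s)\le(\hat c+\hat GV)(s,a)$ for all pairs. Return $\hat\pi(s)\in\operatorname{argmin}_a(\hat c+\hat G\hat V)(s,a)$.

If a step is undefined, return any policy. The computation consists of $S$ least-squares problems and one linear program.

### 4.3 Finite-sample policy recovery

We assume the following for all states and pairs. The procedure does not need to know $\eta,b,H,p_0$, or $\rho$.

- **(C1) Comparable hazards.** For some $\eta>0$, we have $\eta\le c(x)\le b\eta$ and $V^*(s)\le H\eta$.
- **(C2) Coverage.** $p(x)\ge p_0>0$.
- **(C3) Diversity.** $\mathbb E[\zeta\zeta^\top\mid s_T=s]\preceq I$ and $\sigma_{A-1}(B_s)\ge\rho\sqrt{p(s)p_0}$, where $\rho\in(0,1]$ and $\sigma_k$ is the $k$-th largest singular value.

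In (C1), $H$ can be taken to be $b$ times a bound on the expected episode length. The first part of (C3) fixes the scale of the tag. The second says that the tag helps predict the next action even when the last transition is known.

**Theorem 4** (From failures to a near-safest policy). *Assume (C1)–(C3) and let $\varepsilon,\delta\in(0,1)$. There is a constant $C_b$, depending only on $b$, such that if*
$$n\ge\frac{C_b}{\rho^2p_0}\Big(\frac{H^2}{\varepsilon^2}+m^2\Big)\log\frac{2SAH}{\varepsilon\delta},$$
*then with probability at least $1-\delta$, $V^{\hat\pi}(s)\le(1+\varepsilon)V^*(s)$ for every $s$.*

The guarantee is multiplicative and $\eta$ does not appear, so it remains useful for arbitrarily rare failures.

**Theorem 5** (Matching lower bound). *There are absolute constants $c_0,\rho_0>0$ with the following property. Let $S$ be even, $A\ge2$, $H\ge4$, $\rho\le\rho_0$, and $\varepsilon\le1/200$. Suppose a learner achieves $R(\hat\pi)\le(1+\varepsilon)\min_\pi R(\pi)$ with probability at least $2/3$ on every instance satisfying (C1)–(C3) with $b=2$, $p_0=1/(2SA)$, and $m=A$. Then it needs at least*
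$$c_0\,\frac{SAH^2}{\rho^2\varepsilon^2}$$
*records. This holds even if it sees complete records from $A$ labeled stationary sources.*

For $\varepsilon\le H/A$, the two bounds agree up to the logarithm.

### 4.4 Discussion: scope and open questions

The substantive assumption is that all sources share one Markov environment. Differences in equipment or reporting practice violate it unless they are part of the state. Theorem 2 is a population result. We do not prove a polynomial sample or time bound for arbitrary graphs with sparse hazards, and we do not treat function approximation.

## 5 CONCLUSION

The failures of sufficiently diverse unknown operators determine the safest action at exactly the contingent states. When every state is contingent, they also determine what each operator did and the relative risk of every policy. With comparable hazards, a near-safest policy can be computed in polynomial time at the minimax rate. Under these conditions, diversity among failure sources can replace both a known reference law and a transition log.

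## A PROOFS

We first reduce all explanations to a finite-dimensional family and describe the graph around contingent states. Write $\langle\pi,\kappa\rangle_s=\sum_a\pi(a\mid s)\kappa(s,a)$ and $D=S(A-1)$. Paths may repeat vertices unless called simple.

**Lemma 1** (Forcing failure). *There is a total order $\prec$ on $\mathcal S\cup\{\bot\}$, with $\bot$ least, such that each pair $x=(s,a)$ has an outcome $\nu(x)\in O(x)$ with $\nu(x)\prec s$.*

*Proof.* Start with $\bot$, and repeatedly append a state at which every action has an outcome already listed. If this stops early, every unlisted state has an action with no listed outcome. Using those actions avoids failure forever, contradicting $V^*>0$. □

Let $h$ be a feasible sequence of pairs, possibly empty, and let $y$ be a possible next outcome. Let $\mathcal C(h,y)$ be the finite set of records that begin with $h$, move to $y$, and then follow $\nu$ under arbitrary actions. Summing action probabilities backward over this tree gives, for every history-dependent policy,
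$$\sum_{\tau\in\mathcal C(h,y)}\pi[\tau]=\pi[h].\tag{5}$$
In particular, if $\pi'[\tau]\propto\pi[\tau]$ on feasible records, the two policies agree on feasible histories. Identifying the environment therefore identifies the sources.

For a positive function $\kappa$ on pairs and a stationary $\pi$, define recursively along $\prec$
$$M_\pi(\bot)=1,\qquad M_\pi(s)=\sum_a\pi(a\mid s)\kappa(s,a)M_\pi(\nu(s,a)).$$
Say that $\pi$ is *balanced* for $\kappa$ if $M_\pi$ is constant on each outcome set. This is a system of polynomial equations in $(\kappa,\pi)$.

**Lemma 2** (Form of an explanation).

*(i) For every explanation there are positive functions $f,\kappa$, with $f(\bot)=1$ and $\langle\pi^1,\kappa\rangle_s=1$ for all $s$, such that every source is balanced for $\kappa$ and*
$$d'\propto df,\qquad G'(x,y)=\frac{G(x,y)f(y)}{\kappa(x)f(s)}.\tag{6}$$
*On feasible histories, its policies are*
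$$\pi'^j(a\mid s)=\pi^j(a\mid s)\,\kappa(s,a)\,\frac{M_{\pi^j}(\nu(s,a))}{M_{\pi^j}(s)}.\tag{7}$$

*(ii) If every source is balanced for some positive $\kappa$, and the rows of $G/\kappa$ sum to at most one, then $(d,G/\kappa)$ with policies (7) is an explanation.*

*Proof.* (i) Every positive entry of $(d,G)$ occurs in a feasible record, so it is positive in $E'$. Conversely, suppose $E'$ had an extra positive entry. The explanation could use it after a feasible prefix and then fail along $\nu$, producing a record outside the observed support. Thus the supports agree.

Put $g=G/G'$ and $g(\varnothing,y)=d(y)/d'(y)$ on the supports. Let $g[\cdot]$ be the product of these ratios along a sequence. Equality of the logs says $\pi'^j[\tau]=\lambda_j\pi^j[\tau]g[\tau]$. Define $f_j(\bot)=1$ and
$$f_j(s)=\sum_a\pi^j(a\mid s)\,g((s,a),\nu(s,a))\,f_j(\nu(s,a)).$$
Let $h$ end in $x$, with $x=\varnothing$ if $h$ is empty. Summing over $\mathcal C(h,y)$ and using (5) gives
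$$\pi'^j[h]=\lambda_j\,\pi^j[h]\,g[h]\;g(x,y)f_j(y)\qquad(y\in O(x)).\tag{8}$$
So $g(x,y)f_j(y)$ does not depend on $y\in O(x)$. Set $f=f_1$ and $\kappa(x)=g(x,y)f(y)/f(s)$. This gives (6) and the normalization. The ratio $f_j/f$ satisfies the recursion for $M_{\pi^j}$ and is constant on outcome sets. Dividing (8) for a prefix by (8) for its predecessor gives (7).

(ii) The probabilities (7) sum to one. By balance, $M_{\pi^j}(\nu(x_t))=M_{\pi^j}(s_{t+1})$. The probability of $\tau$ therefore telescopes to $\pi^j[\tau]E[\tau]/M_{\pi^j}(s_1)$, and the denominator is constant on $O(\varnothing)$. □

Call $\bot$ and the non-contingent states *gates*.

**Lemma 3** (Gates). *For each vertex $y$, all paths from $y$ to $\bot$ have the same first gate, denoted $\Gamma(y)$. The map $\Gamma$ is constant on outcome sets. Along an edge $s\to y$, we have $\Gamma(y)=\Gamma(s)$ if $s$ is contingent, and $\Gamma(y)\prec\Gamma(s)$ otherwise. In particular, no gate lies on a cycle.*

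*Proof.* Fix an outcome set $O$ and a simple path from $O$ to $\bot$. Let $v$ be its first vertex that lies on every path from $O$ to $\bot$. Let $I$ be the set of states reachable from $O$ by a path avoiding $v$.

We claim that every $s\in I$ is contingent. Otherwise, Menger's theorem gives one vertex $w$ meeting all paths from $O$ to $\{s,\bot\}$. It lies on a path to $s$ that avoids $v$. It also lies on all paths to $\bot$, so it comes after $v$ on the fixed simple path. Joining these two paths at $w$ gives a path from $O$ to $\bot$ that avoids $v$, a contradiction.

Conversely, a state that is contingent through $O$ lies in $I$, since the companion path to $\bot$ contains $v$.

Every path from $I$ to $\bot$ stays in $I$ until it meets $v$. Applying this to a path that follows $\nu$ shows that $v\prec s$ for $s\in I$. Induction along $\prec$ now shows that $\Gamma$ is well defined: a gate is its own first gate, and $\Gamma(s)=\Gamma(v)$ for $s\in I$. Both $O$ and all successors of $I$ lie in $I\cup\{v\}$, which gives the two claims of equality.

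Finally, following $\nu$ shows that $\Gamma(y)\preceq y$. If $s$ is a gate and $y\in O(s,a)$, then $\Gamma(y)=\Gamma(\nu(s,a))\prec s=\Gamma(s)$. □

### A.1 Proof of Theorem 1

We rescale the actions at $s$ and let the policies absorb the change.

Set $\kappa(s,a)=\lambda Q^*(s,a)/w_a$, with $\lambda$ large enough that these values are at least one. Set $\kappa=1$ elsewhere. Since $\kappa=1$ at contingent states, Lemma 3 and induction along $\prec$ give $M_\pi(y)=M_\pi(\Gamma(y))$ for every stationary $\pi$. Every source is therefore balanced, and Lemma 2(ii) gives an explanation. The state $s$ cannot be revisited, so its new optimal action values are $Q^*(s,a)/\kappa(s,a)=w_a/\lambda$. □

### A.2 Proof of Theorem 2

We show that each incorrect $\kappa$ is refuted by almost every source. A dimension count then refutes all of them at once.

**Step 1: rigidity.** Suppose $\langle\pi^1,\kappa\rangle_s=1$ for all $s$, and *every* stationary policy is balanced for $\kappa$. We claim that $\kappa=1$ at contingent states.

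Write $y\approx y'$ if $M_\pi(y)=M_\pi(y')$ for all $\pi$. Each outcome set lies in one equivalence class. Suppose $s\approx y$ for some $y\prec s$. Neither $M_\pi(y)$ nor $M_\pi(\nu(s,a))$ depends on $\pi(\cdot\mid s)$. Concentrating that distribution on $a$ therefore gives
$$\kappa(s,a)M_\pi(\nu(s,a))=M_\pi(y)\quad\text{for all }\pi.$$
Since $M_{\pi^1}\equiv1$, we get $\kappa(s,a)=1$, and then $\nu(s,a)\approx s$. All successors of $s$ thus lie in its class. Consequently, a path can leave a class only through its least element.

Now let $s$ be contingent through $O$, and let $v$ be the least element of the class containing $O$. A path from $O$ to the least element of any class must contain $v$, because it either ends at $v$ or leaves the class. If $s$ were least in its class, the paths to $s$ and to $\bot$ would both contain $v$, contradicting disjointness. So $s$ is not least, and $\kappa(s,\cdot)=1$.

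**Step 2: dimension count.** We use two facts about semialgebraic sets (Bochnak et al., 1998). Projection does not increase dimension. A set whose projection has dimension at most $k$, with fibers of dimension at most $l$, has dimension at most $k+l$.

Fix $\pi^1$. The normalized $\kappa$ that differ from $1$ at some contingent state form a semialgebraic set of dimension at most $D$. By Step 1, the policies balanced for any one of them form a proper algebraic subset of the $D$-dimensional policy space. Hence the tuples $(\kappa,\pi^2,\dots,\pi^K)$, with $\kappa$ of this kind and every source balanced, form a set of dimension at most
$$D+(K-1)(D-1)<(K-1)D.$$
Its projection onto $(\pi^2,\dots,\pi^K)$ is null. By Fubini's theorem and Lemma 2(i), for generic sources every explanation has $\kappa=1$ at all contingent states.

**Step 3: decisions.** Let $s$ be contingent and $v=\Gamma(s)$. Every failure from $s$ passes through $v$. So $Q^*(s,a)$ equals $V^*(v)$ times the minimum probability of reaching $v$ from $(s,a)$, where $V^*(\bot)=1$. The same holds in the explanation, which has the same graph.

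Only contingent states are visited before $v$. By (6), the explanation multiplies the weight of every such path by $f(v)/f(s)$. Thus $Q^*(s,\cdot)$ changes only by a common factor. As in A.1, $M_{\pi^j}=M_{\pi^j}\circ\Gamma$, so (7) gives $\pi'^j(\cdot\mid s)=\pi^j(\cdot\mid s)$. This proves part 1.

If all states are contingent, then $\kappa\equiv1$, and (6) telescopes to $E'[\tau]\propto E[\tau]$. Otherwise Theorem 1 applies. This proves part 2.

**Step 4: the pooled log.** An explanation now has one policy, with $\pi'[\tau]=\lambda g[\tau]\sum_j\alpha_j\pi^j[\tau]$. The argument for (8) gives, for feasible $h$ ending in $x=(s,a)$ and $y,y'\in O(x)$,
$$\sum_j\alpha_j\pi^j[h]\,\big(g(x,y)f_j(y)-g(x,y')f_j(y')\big)=0.$$
Let $h$ follow a fixed route to $s$, traverse a fixed cycle $k$ times, and then take $a$. Then $\pi^j[h]=C_j\ell_j^k$, where $C_j>0$ and $\ell_j$ is the product of source $j$'s action probabilities on the cycle. Generically the $\ell_j$ are distinct. The Vandermonde system for $k=0,\dots,K-1$ then forces every bracket to vanish.

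Define $f,\kappa$ as in Lemma 2. Every source is balanced on all outcome sets except possibly $O(\varnothing)$. Lemma 3 and Steps 1–2 hold verbatim if $O(\varnothing)$ is omitted from the definitions of contingency and balance. With that omission every state is still contingent, since no gate lies on a cycle. Hence, generically, $\kappa\equiv1$ and $f_j=f$ for all $j$. The empty prefix gives $1=\lambda g(\varnothing,y)f(y)$, so $d'\propto df$ and $E'[\tau]\propto E[\tau]$. □

### A.3 Proof of Theorem 3

In each case we solve the balance equations directly. For the positive claims, Lemma 2(i) shows that it suffices to prove $\kappa\equiv1$.

**Part 1.** If the sources do not span $\mathbb R^A$ at $s$, choose $v\ne0$ orthogonal to all $\pi^j(\cdot\mid s)$. Set $\kappa(s,\cdot)=1+tv$ for small $t\neq0$, and $\kappa=1$ elsewhere. Then $M_{\pi^j}\equiv1$, and Lemma 2(ii) gives an explanation with different source policies.

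If the hypergraph is connected, balance forces $M_{\pi^j}\equiv M_{\pi^j}(\bot)=1$. So $\langle\pi^j,\kappa\rangle_s=1$ for all $j$ and $s$, and spanning gives $\kappa\equiv1$.

**Part 2.** Here balance says that $\langle\pi^j,\kappa\rangle_s$ is constant on each layer. Let $L_s$ be the matrix with rows $\pi^j(\cdot\mid s)-\pi^1(\cdot\mid s)$, for $j\ge2$. Then $L_s\kappa(s,\cdot)$ is the same vector throughout a layer.

Under (2), generically each $L_s$ has only constant vectors in its kernel. The ranges within a layer are $W$ generic subspaces of codimension $K-A$ in $\mathbb R^{K-1}$. They intersect only in zero, because (2) is equivalent to $W(K-A)\ge K-1$. So $\kappa(s,\cdot)$ is constant, and it equals $1$ by normalization.

If (2) fails, seek $v$ supported on one layer, with $\langle\pi^1,v\rangle_s=0$ and each $\langle\pi^j,v\rangle_s$ constant on that layer. This leaves $W(A-1)$ unknowns and $(K-1)(W-1)<W(A-1)$ homogeneous equations. Take a nonzero solution and apply Lemma 2(ii) to $\kappa=1+tv$. The first source policy changes.

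**Part 3.** Take states $1,\dots,S$, start at $1$, and let $O(s,a)=\{s+1\}$ for $s<S$ and $O(S,a)=\{1,\bot\}$. All states lie on a cycle. Choose $\kappa_0(s,\cdot)\in(1/2,2)^A$ with distinct entries lying on both sides of $1$. Set $G(x,y)=\sqrt{\kappa_0(x)}/8$ for $y\in O(x)$. Balance is the single equation
$$F_\pi(\kappa):=\sum_s\log\langle\pi,\kappa\rangle_s=0.$$

At $\kappa_0$, the gradient of $F_\pi$ in $\log\kappa$ is the policy $\tilde\pi(a\mid s)=\pi(a\mid s)\kappa_0(s,a)/\langle\pi,\kappa_0\rangle_s$. The map $\pi\mapsto\tilde\pi$ is a bijection of the full-support policies. In these coordinates, $F_\pi(\kappa_0)=0$ reads $\prod_st_s=1$, where $t_s=\langle\tilde\pi,1/\kappa_0\rangle_s$. The $t_s$ are independent affine functions whose joint range contains a neighborhood of $(1,\dots,1)$.

For $S\ge2$, this hypersurface lies in no affine hyperplane of the policy space. It therefore contains $D+1$ affinely independent points. They are linearly independent, since each has coordinate sum $S$. For the corresponding sources, $\kappa\mapsto(F_{\pi^j}(\kappa))_j$ is a submersion at $\kappa_0$.

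By the implicit function theorem, every nearby tuple of sources is balanced for some $\kappa$ near $\kappa_0$, and Lemma 2(ii) applies. The true action values are proportional to $\sqrt{\kappa_0(s,\cdot)}$. Those of the explanation are proportional to $\sqrt{\kappa_0(s,\cdot)}/\kappa(s,\cdot)$, which has the reverse order. □

**Proof of Corollary 1.** The tilt does not involve $s_H$, so the observed law of $s_H$ given $x_{H-1}$ is $P$. Discard $s_H$, shift $r$ to be nonnegative, and index states by time. Set
$$G\big((t,x),(t+1,s')\big)=e^{-\beta\gamma^tr(x)}P(s'\mid x),$$
with hazard $e^{-\beta\gamma^{H-1}r(x)}$ in the last layer. The observed laws now have the form (1), and any competing model gives an explanation in the same way.

Theorem 3(2) identifies the policies and, after division by the known transition factors, the function $d_0(s_0)\exp\{-\beta\sum_t\gamma^tr(x_t)\}$ up to scale. Varying $x_1$ alone gives $\beta r$ up to a constant. Varying $s_0$ then gives $d_0$. □

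### A.4 Proof of Theorem 4

We bound the error in $u$ coordinatewise and then control planning by a leave-one-state-out argument.

Let $L=\log(2SAH/(\varepsilon\delta))$ and $\Delta=\sqrt{L/(\rho^2p_0n)}$. Below, $C$ depends only on $b$. Taking $C_b$ large makes $H\Delta/\varepsilon$ and $m\Delta$ as small as needed. Note that $np_0\ge L/\Delta^2\ge m^2L$.

We use Bernstein's inequality in Euclidean space (Pinelis, 1994). If independent centered vectors have norms at most $M$ and total second moment at most $v$, their sum has norm $O(\sqrt{vt}+Mt)$ with probability at least $1-2e^{-t}$. We apply it with $t=CL$ to a number of events polynomial in $SAH/\varepsilon$, and take a union bound.

**Step 1: counts.** We have $n(x)=(1\pm C\Delta)np(x)$. By (3) and (C1), $q(x_{T-1}=x)\le bp(x)$. In each later batch, the number of records with penultimate pair $x$ is thus within $C\sqrt{np(x)L}$ of its mean, and at most $Cn(x)$.

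**Step 2: the matrices.** Let $U$ be either the identity on $\mathbb R^m$ or a fixed unit row vector, and put $k=\|U\|_F^2$. For fixed vectors $w_a$ of norm at most one, we claim that
$$\Big\|\sum_aU(\hat B_s-B_s)e_aw_a^\top\Big\|_F\le C\sqrt{k\,p(s)L/n}.\tag{9}$$
If $\hat z$ is replaced by $\bar z$, the error is a centered sum with terms bounded by $C\sqrt m/n$. Its total second moment is at most $kp(s)/n$ by (C3). Bernstein's inequality gives (9) for this part, since $np(s)\ge mL$.

For the part due to $\hat z-\bar z$, condition on the second batch and on the last pairs of the first. Let $n_2(x,s)$ count second-batch records with $x_{T-1}=x$ and $s_T=s$. Put
$$v(x)=\mathbb E\big[\|U(z_T-\bar z(x))\|^2\mid x_T=x\big]\le m.$$
This part is a sum of independent centered terms, one per first-batch record. A record ending in $x$ contributes $U(z_T-\bar z(x))$ times a row vector of norm at most $n_2(x,s)/(n\cdot n(x))\le C/n$. The total second moment is therefore at most $Cn^{-2}\sum_xn_2(x,s)v(x)$. By (3), (C1), and (C3),
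$$\mathbb E\sum_xn_2(x,s)v(x)\le\frac{nb\eta}Z\sum_{z,x}\mu(z,x)G(x,s)v(x)\le nb\,\mathbb E\big[\|U\zeta\|^2\mathbf 1\{s_T=s\}\big]\le nbk\,p(s).$$
Bernstein's inequality bounds the sum itself by $Cnk\,p(s)$. A conditional application then completes (9).

**Step 3: the weights.** Fix $s$ and abbreviate $u=u(s,\cdot)$. Let the columns of $J$ be an orthonormal basis of $\mathbf 1^\perp$. Put $Y=B_sJ$, $\hat Y=\hat B_sJ$, and $\xi=(\hat B_s-B_s)u$.

By (4) and (C3), $u$ spans $\ker B_s$. The cosine between $u$ and $\mathbf 1$ is at least $1/b$. So $Y$ has least singular value at least $\varsigma:=\rho\sqrt{p(s)p_0}/b$. Applying (9), first with the identity and then with the normalized rows of $JY^+$, gives
$$\|\hat Y-Y\|+\|\xi\|\le C\sqrt m\,\Delta\,\varsigma,\qquad \|JY^+\xi\|_\infty\le C\Delta.$$
In particular, $\hat Y$ has least singular value at least $\varsigma/2$. Least squares gives $\hat u-u=-J\hat Y^+\xi$. Moreover,
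$$\hat Y^+-Y^+=(\hat Y^\top\hat Y)^{-1}(\hat Y-Y)^\top(I-YY^+)-\hat Y^+(\hat Y-Y)Y^+,$$
which has norm at most $C\sqrt m\,\Delta/\varsigma$. Hence
$$\|\hat u-u\|_\infty\le C\Delta+Cm\Delta^2\le C\Delta.$$
Since $1/b\le u\le b$, we also get $|\hat c-\tilde c|\le C\Delta$ and $\hat c,\tilde c\ge1/(2b)$.

**Step 4: the transitions.** Fix $x=(s,a)$. Let $F\in[0,4H]^{\mathcal S}$ depend only on the first two batches and on third-batch records whose penultimate state is not $s$. Condition on these data and on all penultimate pairs. The records with penultimate pair $x$ still have independent last pairs, each with law $q(x_T\mid x_{T-1}=x)$.

By Bernstein's inequality and Step 1, the numerator of $\hat GF(x)$ is within $CH\sqrt{np(x)L}$ of
$$n\,\mathbb E\big[\mathbf 1\{x_{T-1}=x\}\hat u(x_T)F(s_T)\big]=(1\pm C\Delta)\,np(x)u(x)\,\tilde GF(x),$$
where the expectation is over a fresh record. The denominator is $(1\pm C\Delta)np(x)u(x)$, and the rows of $\tilde G$ sum to at most $b$. Thus
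$$|(\hat G-\tilde G)F(x)|\le CH\Delta.\tag{10}$$

**Step 5: comparison.** For positive costs $c$ and a nonnegative kernel $G$, let $\mathcal TF(s)=\min_a(c+GF)(s,a)$. Its least nonnegative fixed point $V$ is the increasing limit of $\mathcal T^k0$. For the true environment this is $V^*$.

Any $F\ge0$ with $\mathcal TF\le F$ dominates $V$. If $V$ is finite, any $F\le\mathcal TF$ is dominated by $V$. Indeed, if $\lambda=\max_sF(s)/V(s)>1$, then $F\le\mathcal T(\lambda V)<\lambda V$, a contradiction. So the linear program returns $V$ whenever $V$ is finite.

For a second model $(c',G')$ with value $V'$, finite $V$, and $\theta\le1/2$,
$$|c'-c|+|(G'-G)V|\le\theta c\quad\Longrightarrow\quad V'\le(1+2\theta)V.\tag{11}$$
To see this, put $\lambda=1+2\theta$ and note that $c'+\lambda G'V\le(1+\lambda\theta)c+\lambda GV\le\lambda(c+GV)$. These facts also hold when the actions are fixed by a policy.

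**Step 6: planning.** The model $(\tilde c,\tilde G)$ has value $\tilde V=V^*/f\le H$. Applying (10) to $\tilde V$ and (11) with $\theta=\varepsilon/10$ gives
$$\hat V\le(1+\varepsilon/5)\tilde V\le2H.$$

Let $\omega=\varepsilon/(200b^2H)$, and take a geometric grid of ratio $1+\omega$ in $[1/(2b),4H]$, starting at $1/(2b)$. For a state $s$ and a grid point $v$, modify the empirical model by setting the costs at $s$ to $v$ and the rows at $s$ to zero. Call its value $\hat V^{s,v}$. Then (10) applies to $F=\min(\hat V^{s,v},4H)$ at the pairs of $s$.

Choose $v\in[\hat V(s),(1+\omega)\hat V(s)]$. The comparisons in Step 5 give $\hat V\le\hat V^{s,v}\le(1+\omega)\hat V\le4H$. At these pairs, $\tilde G\hat V\le2bH$ and $\hat G\hat V\le\hat GF\le5bH$. Therefore
$$|\hat c-\tilde c|+|(\hat G-\tilde G)\hat V|\le CH\Delta+7bH\omega\le\varepsilon\hat c/10.$$
This holds at every state. The greedy policy $\hat\pi$ has value $\hat V$ in the empirical model. Applying (11) to this policy, from the empirical model to $(\tilde c,\tilde G)$, yields
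$$V^{\hat\pi}/f\le(1+\varepsilon/5)\hat V\le(1+\varepsilon/5)^2V^*/f\le(1+\varepsilon)V^*/f.\qquad\square$$

### A.5 Proof of Theorem 5

We arrange states in two-step blocks. The evidence about the best action cancels across a completed block, while the cost of a wrong action accumulates over the episode. All implicit constants are absolute.

**Construction.** Put $h=H/2$, $\gamma=1-1/h$, $\ell=S/2$, and $\Delta=50\varepsilon/h\le1/(4h)\le1/8$. The states are $(i,1)$ and $(i,2)$ for $i\le\ell$. Start at a uniformly chosen $(i,1)$. Let $P$ send $(i,1)$ to $(i,2)$, and send $(i,2)$ to a uniformly chosen $(i',1)$.

For $r\in(0,1/2]$ to be chosen, let $N_{ja}=r\mathbf 1\{j=a\}+(1-r)/A$. For $\xi\in\{1,2\}^\ell$, put $v_i(a)=\mathbf 1\{a=\xi_i\}-(1-r)/A$ and
$$\frac1{w((i,1),a)}=1+\Delta v_i(a),\qquad \frac1{w((i,2),a)}=1-\frac{\Delta v_i(a)}{1+r\Delta}.$$
Fix any $0<\eta_0\le1/(4h)$, and set $c(x)=\eta_0w(x)$ and $G(x,s')=\gamma w(x)P(s'\mid s)$. The rows sum to less than one. Draw the source $j$ uniformly from $\{1,\dots,A\}$, with
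$$\pi^j(a\mid s)=\frac{N_{ja}}{w(s,a)M_j(s)},\qquad M_j(s)=\sum_a\frac{N_{ja}}{w(s,a)}.$$
Direct computation gives $M_j(i,1)=1+r\Delta\mathbf 1\{j=\xi_i\}$ and $M_j(i,2)=1/M_j(i,1)$.

**Information.** Let $q_\xi$ be the law of a labeled record, and let $q_0$ be that law at $\Delta=0$. Each completed block contributes a factor of one to the unnormalized likelihood ratio. So $q_\xi$ is $q_0$ reweighted by $(1+r\Delta)^{-1}$ on the event
$$\{s_T=(i,1)\text{ and }j=\xi_i\text{ for some }i\}.$$
The normalizer does not depend on $\xi$, and $q_\xi/q_0\in[8/9,9/8]$.

If $\xi$ and $\xi'$ differ in one coordinate, their laws differ only on two events of $q_0$-mass at most $1/(\ell A)$ each. There the ratio is $(1+r\Delta)^{\pm1}$. Hence
$$\mathrm{KL}(q_\xi\|q_{\xi'})\le\chi^2(q_\xi\|q_{\xi'})=O\big(r^2\Delta^2/(SA)\big).\tag{12}$$

**The assumptions.** Since $1-\Delta\le1/w\le1+\Delta$, summing geometric series puts every value $V^\pi(s)$ in $[\frac45h\eta_0,\frac43h\eta_0]$. So (C1) holds with $b=2$ and $\eta=\eta_0/(1+\Delta)$.

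Under $q_0$, each parity of $T$ has probability at least $1/3$, and the final block and action are uniform. This gives (C2) and $p(s)\asymp1/S$. Since $\gamma\ge1/2$, we also have $q_0(T\ge2,s_T=s)\asymp1/S$.

For (C3), use the tag $z=\lambda e_j$. Define
$$\omega_s(j,x)=M_j(s)\,q_\xi(\text{source }j,\ x_{T-1}=x,\ s_T=s),$$
and let $\Sigma_s$ be the symmetric matrix with
$$v^\top\Sigma_sv=\sum_x\min_t\sum_j\omega_s(j,x)(v_j-t)^2.$$
For fixed $x$, $\omega_s(j,x)$ is proportional to $\mu(\lambda e_j,x)$. Given the source and the rest of the record, the last action has law $N_{j\cdot}$. Therefore
$$B_s=\lambda\,\Sigma_s\operatorname{diag}(M_j(s))^{-1}N,\qquad \mathbb E[\zeta\zeta^\top\mathbf 1\{s_T=s\}]\preceq\tfrac98\lambda^2\Sigma_s.$$

The weights $\omega_s$ are within constant factors of their values at $\Delta=0$. The quadratic form is monotone in the weights, so the same holds for $\Sigma_s$ in the positive-semidefinite order. At $\Delta=0$,
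$$\Sigma_s=q_0(T\ge2,s_T=s)\,\frac{1-r^2}A\Big(I-\frac{\mathbf 1\mathbf 1^\top}A\Big).$$
Thus $\Sigma_s$ has $A-1$ nonzero eigenvalues, each of order $1/(SA)$. Taking $\lambda$ to be a small constant times $\sqrt A$ gives the first part of (C3), with $m=A$. The least singular value of $N$ is $r$, so
$$\sigma_{A-1}(B_s)\gtrsim r/(S\sqrt A)\gtrsim r\sqrt{p(s)p_0}.$$
Take $r$ to be a large constant times $\rho$, and choose $\rho_0$ so that $r\le1/2$.

**Loss.** Let $\mu^\pi$ denote expected visit counts. Telescoping gives, for any policy,
$$R(\pi)-\min R=\sum_x\mu^\pi(x)\big(Q^*(x)-V^*(s)\big).$$
At $(i,1)$, the action values are proportional to $w$. So every action other than $\xi_i$ has gap at least $\frac45\Delta h\eta_0$.

The counts $\mu^\pi$ dominate those under the kernel $\gamma P/(1+\Delta)$, which does not depend on $\xi$. Under that kernel, every policy visits $(i,1)$ at least $2h/(5\ell)$ times in expectation. Let $\bar\pi(a\mid i)$ be the share of those expected visits that use $a$, and put $\varphi=\ell^{-1}\sum_i(1-\bar\pi(\xi_i\mid i))$. Then
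$$\frac{R(\pi)}{\min R}-1\ge\frac6{25}h\Delta\varphi=12\varepsilon\varphi.$$

A learner meeting the hypothesis therefore has $\mathbb E\varphi\le\frac1{12}+\frac13=\frac5{12}$ for every $\xi$. Now pair the vectors $\xi$ that differ in one coordinate, as in Assouad's method. The average of $\mathbb E\varphi$ over $\xi$ is at least $(1-\mathrm{TV})/2$, where TV is the largest total variation distance between neighboring $n$-sample laws. So $\mathrm{TV}\ge1/6$. Pinsker's inequality and (12) give
$$n\gtrsim\frac{SA}{r^2\Delta^2}\asymp\frac{SAH^2}{\rho^2\varepsilon^2}.\qquad\square$$
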